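# Convergence of a Frozen Particle Filter, Uniformly in Time and over Bounded Observation Records

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for particle filters usually fix a time and an observation record. We prove a bound in which the supremum over all times and all records stands inside the expectation. The algorithm draws $N$ particles once, never moves or resamples them, and passes their weights through one fixed sparse matrix, at cost $O(N)$ per step. Its worst-case error has $L^p$ norm $O(N^{-1/2})$ for every $p\ge2$, also for unbounded functions under growth and moment conditions.

We assume that the model densities can be evaluated, are locally bounded below, are bounded above after a change of weight, and form a family of finite metric dimension as the observation varies. In every state dimension, this covers bounded records of detectable linear models with nondegenerate Gaussian noises and prior, and of a class of nonlinear detectable models. The main tool is a moment inequality for products of sparse random matrices that are all built from the same sample.

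**Keywords:** Convergence, particle filter, derandomization, worst-case error, expander graphs

## 1 Introduction

Hu, Schön and Ljung [10] ask when a particle filter approaches the optimal filter $(\pi_{t|t},\phi)=E[\phi(x_t)|y_{1:t}]$. They bound the $p$th moment of the error by $CN^{-p/2}$, for unbounded $\phi$ and any $p\ge 2$, with the time and the record held fixed. A filter installed in a control loop, however, runs indefinitely, and its data may depend on its own earlier outputs. The guarantee its user needs is

$$E\Big[\sup_{t\ge0}\ \sup_{y_{1:t}}\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^p\Big]\le \frac{C}{N^{p/2}}.\tag{1}$$

Can (1) be achieved at the usual cost of $O(N)$ operations per step?

Time-uniform results such as [4, 6] keep the supremum over $t$ outside the expectation. Gerber [9] showed that it cannot be moved inside for the bootstrap filter, which almost surely makes large errors infinitely often. For a scalar linear Gaussian model and the record $y_t\equiv0$, he also showed that sequential quasi-Monte Carlo has error $N^{-1/2}$ at all times, up to logarithmic factors. Del Moral and Gerber [5] give general bounds on the propagation of local errors. They deduce particle filter bounds for a given record up to a horizon $T$, with $N$ necessarily growing like $\log T$. Quantization filters [13] need no random numbers at run time, but their rate is $N^{-1/n_x}$ in state dimension $n_x$.

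We obtain (1) for a different algorithm, built on the doubly stochastic mixing matrix of [10]. Our contributions are the following.

- A time-invariant filter with linear cost that satisfies (1), without smoothness in the state or ergodicity of the signal. See Proposition 3.1 and Theorems 4.1 and 4.2. The conditions are H0–H2 below.
- A verification of these conditions for detectable models with Gaussian noises and bounded records. See Theorem 4.3.
- A moment inequality for products of dependent sparse random matrices, which allows one sample to be reused forever. See Lemma 4.3.

Section 2 describes the model, Section 3 the algorithm, and Section 4 the convergence results. Section 5 concludes.

## 2 Model Setting and Optimal Filter

The state is a Markov process on $\mathbb R^{n_x}$ with initial density $\pi_0$ and transition density $K(x'|x)$. The observation density is $\rho(y|x)$. All functions are measurable, and $(\nu,\phi)=\int\phi\,d\nu$. A *record* is any sequence $y_1,y_2,\dots$ in a given set $\mathcal Y$. It need not be generated by the model. The optimal filter is

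$$\pi_{0|0}=\pi_0,\qquad \pi_{t|t}(x')\propto\rho(y_t|x')\int K(x'|x)\pi_{t-1|t-1}(x)\,dx.\tag{2}$$

Given a positive probability density $\mu$, a function $V\ge1$ and numbers $\Lambda_y>0$, put

$$q_y(x,x')=\frac{K(x'|x)\rho(y|x')V(x')}{\Lambda_y\,V(x)\,\mu(x')}.\tag{3}$$

We assume that these can be chosen so that the following hold.

**H0.** $q_y\le1$ for all $y\in\mathcal Y$, and $V\pi_0/\mu$ is bounded.

**H1.** There are sets $S_1\subset S_2\subset\cdots$ with union $\mathbb R^{n_x}$ such that, for each $n$,
$$\kappa_n=\inf\{q_y(x,x'):y\in\mathcal Y,\ x,x'\in S_n\}>0.$$

**H2.** There is $m\ge1$ such that, for every $\epsilon\in(0,1/2]$, the family $\{q_y\}$ contains an $\epsilon$-net in the supremum norm with at most $\epsilon^{-m}$ elements.

Condition H2 holds if $\mathcal Y\subset\mathbb R^{n_y}$ is bounded and $y\mapsto q_y$ is Lipschitz in the supremum norm.

Write $q_t=q_{y_t}$, $Q_tg(x')=\int g(x)q_t(x,x')\mu(x)dx$ and $\|g\|_1=(\mu,|g|)$. Let $p_t$ be the multiple of $V\pi_{t|t}/\mu$ with $(\mu,p_t)=1$. Then (2) becomes

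$$p_t=\frac{Q_tp_{t-1}}{c_t},\qquad c_t=(\mu,Q_tp_{t-1}),\qquad (\pi_{t|t},\phi)=\frac{(\mu,p_t\phi/V)}{(\mu,p_t/V)}.\tag{4}$$

**Example 2.1** Consider

$$x_t=f(x_{t-1})+v_t,\qquad y_t=h(x_t)+e_t,\tag{5}$$

with $f,h$ locally bounded and with independent, nondegenerate Gaussian white noises. We call this model *detectable* if there are $a\in(0,1)$, $b,\nu>0$ and a locally bounded $U\ge0$, with $U(x)\ge|x|^\nu$ for large $|x|$, such that

$$U(x')\le aU(x)+b\big(1+|x'-f(x)|^2+|h(x')|^2\big)\quad\text{for all }x,x'.\tag{6}$$

This holds in each of the following cases.

(i) $f(x)=Ax$ and $h(x)=Hx$, with $(A,H)$ detectable in the usual sense. Then $(A,HA)$ is detectable, so $A_0=(I-GH)A$ is stable for some $G$. Since $x'=A_0x+(I-GH)(x'-Ax)+GHx'$, take for $U$ the square of a norm in which $A_0$ is a strict contraction.

(ii) $|f(x)|\le a_0|x|+b_0$ with $a_0<1$, and $h$ is arbitrary. Take $U(x)=|x|^2$.

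(iii) $|h(x)|$ grows at least like a positive power of $|x|$, and $f$ is arbitrary. Take $U=|h|^2$. This is the growth condition of [10, Remark 4.7(i)].

## 3 Particle Filtering

Let $\alpha=(\alpha^i_j)$ be a deterministic, doubly stochastic $N\times N$ matrix with row index $i$. In [10], particle $i$ is sampled from the mixture $\sum_j\alpha^i_jK(\cdot|x^j)$. We instead evaluate this mixture at a point that never changes.

(0) Draw $x^1,\dots,x^N$ independently from $\mu$. Set $W_0^i\propto\pi_0(x^i)/\mu(x^i)$.

(1) For $t\ge1$, set
$$W^i_t\propto\frac{\rho(y_t|x^i)}{\mu(x^i)}\sum_{j=1}^N\alpha^i_jK(x^i|x^j)W^j_{t-1}.$$

(2) Output $\pi^N_{t|t}=\sum_iW^i_t\delta_{x^i}$.

The weights are normalized to sum to one. If all initial weights vanish, we set them to $1/N$. For $t\ge1$ we also consider the density estimate
$$\hat\pi^N_{t|t}(x)\propto\rho(y_t|x)\sum_jW^j_{t-1}K(x|x^j).$$

After step (0) the algorithm is deterministic. If each row of $\alpha$ has at most $D$ nonzero entries, a step takes $N$ likelihood evaluations and $O(DN)$ arithmetic operations.

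The ingredients have precedents. Rust [14] reuses one random grid, with a dense matrix, for dynamic programming. The independent particle filter [12] matches each particle with several predecessors, but draws new particles at every step. Sparse interaction matrices and their spectral properties are studied in [15, 16], again with fresh randomness at every step.

Let $J$ be the matrix with all entries $1/N$. We call $\alpha$ *$\lambda$-admissible* if

$$\|\alpha-J\|_{\rm op}\le\lambda,\qquad \operatorname{tr}(\alpha^l)\le N^{1/4}\quad(1\le l\le\log N),\tag{7}$$

where $\alpha^l$ is the matrix power. The second condition limits the weight that returns to a particle along short cycles.

**Proposition 3.1** *Let $\lambda\in(0,1)$, and let $D\ge4/\lambda^2$ be even. For all large $N$ there is a $\lambda$-admissible matrix with at most $D$ nonzero entries per row.*

**Proof.** By Friedman's theorem [8], for every $\epsilon>0$ and all large $N$ there is a $D$-regular multigraph on $N$ vertices whose nontrivial eigenvalues have modulus at most $2\sqrt{D-1}+\epsilon$. For small $\epsilon$, its normalized adjacency matrix $G$ satisfies $\|G-J\|_{\rm op}\le2/\sqrt D\le\lambda$. Let $\alpha=GP_\sigma$, where $P_\sigma$ is the matrix of a uniform random permutation $\sigma$. The first condition in (7) holds because $\alpha-J=(G-J)P_\sigma$.

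A walk with transition matrix $\alpha$ moves from $i_s$ to $j_s\sim G(i_s,\cdot)$, and then to $i_{s+1}=\sigma(j_s)$. Reveal $\sigma$ along the walk. While $j_0,\dots,j_s$ are distinct, $i_{s+1}$ is conditionally uniform on $N-s\ge N/2$ values. Thus $i_{s+1}$ takes any given value with probability at most $2/N$. The same is true of $j_{s+1}$, since $G$ is doubly stochastic.

It follows that $P(i_l=i_0)\le(l(l-1)+2)/N$, so $E\operatorname{tr}(\alpha^l)\le2l^2$. By Markov's inequality, the second condition in (7) fails with probability at most $2N^{-1/4}\log^3N\to0$. □

## 4 Convergence to Optimal Filters

From now on, probabilities refer only to the draw in step (0). By H2 and continuity in the kernels, the suprema over records can be taken over countable sets, so they are measurable.

### 4.1 Auxiliary Lemmas

The first lemma concerns the exact filter. Put $\Pi_tg=g-(\mu,g)p_t$ and $L_t=\Pi_tQ_t/c_t$, so that $L_t$ is the linearization of (4). Norms of these operators are taken on $L^1(\mu)$. The argument with pairs of paths is due to Kleptsyna and Veretennikov [11] and Douc et al. [7].

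**Lemma 4.1** *Under H0 and H1 there are $\gamma\in(0,1]$ and $B\ge1$ such that $p_0\le1/\gamma$ and, for every record and every $t\ge0$,*

$$c_{t+1}\ge\gamma,\qquad(\mu,p_t/V)\ge\gamma,\tag{8}$$

$$\sum_{s=1}^t\|L_t\cdots L_{s+1}\|\le B.\tag{9}$$

*An empty product is the identity.*

**Proof.** Intersect $S_n$ with $\{V\le n\}$ and discard finitely many sets. We may then assume that $V$ is bounded on $S_1$ and that $\pi_0(S_1)>0$.

Let $u_t$ be the measure with $\mu$-density $Q_t\cdots Q_1p_0$, and let $|u_t|$ be its mass. Put $\theta=\kappa_1\mu(S_1)$, choose $n$ with $\mu(S_n^c)\le\theta/2$, and put $\theta'=\kappa_n\mu(S_1)$. Then
$$u_{t+1}(S_1)\ge\theta u_t(S_1),\qquad u_{t+1}(S_1)\ge\theta'u_t(S_n),\qquad u_{t+1}(S_n^c)\le\tfrac\theta2|u_t|.$$
Hence $R_t=|u_t|/u_{t+1}(S_1)$ satisfies $R_0\le1/(\theta u_0(S_1))$ and $R_t\le1/\theta'+R_{t-1}/2$. So $R_t\le R$ for a constant $R$ independent of the record.

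This gives $c_{t+1}=|u_{t+1}|/|u_t|\ge1/R$. Since $|u_{t+1}|\le|u_t|$, it also gives $(\mu,p_{t+1}1_{S_1})\ge1/R$. Now (8) and $p_0\le1/\gamma$ hold for small enough $\gamma$.

For (9), let $k=t-s\ge1$ and $T_{s,t}=Q_t\cdots Q_{s+1}/(c_t\cdots c_{s+1})$. Since $L_tp_{t-1}=0$, we have $L_t\cdots L_{s+1}=\Pi_tT_{s,t}$. The function $\Pi_tT_{s,t}g$ is the first marginal of
$$(T_{s,t}\otimes T_{s,t})(g\otimes p_s-p_s\otimes g).$$

Put $\tau=(\gamma^2/8)^4$. Choose a set $S$ from H1 with $\mu(S^c)\le\tau$, and let $\kappa$ be its constant. Each $Q_l\otimes Q_l$ preserves antisymmetric functions, and the kernel $\kappa^21_{S\times S}\otimes1_{S\times S}$ annihilates them. We may therefore subtract this kernel at every step. What remains is nonnegative and at most $q_l\otimes q_l$. On steps from $S\times S$ to $S\times S$, it is at most $(1-\kappa^2)q_l\otimes q_l$.

If a pair of paths has fewer than $k/2$ such steps, at least $k/4-1$ of its $2k$ coordinates after time $s$ lie outside $S$. The $\mu^{\otimes2k}$-measure of this event is at most $4^k\tau^{k/4-1}$. On it we use $q_l\le1$ and $c_l\ge\gamma$. Adding the two contributions gives

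$$\|\Pi_tT_{s,t}\|\le2(1-\kappa^2)^{k/2}\|T_{s,t}\|+2^{1-k}/\tau.\tag{10}$$

Let $N_k\le\gamma^{-k}$ be the supremum of $\|T_{s,s+k}\|$ over $s$ and all records. The identity
$$T_{s,t+1}g=(\mu,T_{s,t}g)p_{t+1}+T_{t,t+1}\Pi_tT_{s,t}g$$
and (10) yield
$$N_{k+1}\le\big(1+2\gamma^{-1}(1-\kappa^2)^{k/2}\big)N_k+2^{1-k}/(\gamma\tau).$$
So $N_k$ is bounded, and summing (10) proves (9). □

Fix the constants

$$\Gamma=32/\gamma,\qquad\eta=\Gamma^{-5},\qquad\lambda=(\eta/6)^{12},\tag{11}$$

and let $\alpha$ be $\lambda$-admissible. In the rest of this subsection, $C$ and the meaning of "large $N$" depend only on $\gamma$.

On $\mathbb R^N$ we use $\langle u,v\rangle=N^{-1}\sum_iu^iv^i$ and $|u|_s=(N^{-1}\sum_i|u^i|^s)^{1/s}$. The induced matrix norm is $|M|_s$, and $|u|$ without a subscript is the entrywise absolute value. A function used as a vector is evaluated at $x^1,\dots,x^N$. Put
$$\operatorname{cut}(M)=\max_{|u|_\infty,|v|_\infty\le1}\langle u,Mv\rangle=\max_{v\in\{\pm1\}^N}|Mv|_1.$$

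Let $\beta=\alpha-J$ and $\bar\alpha=\alpha+J$. Then $|\beta_{ij}|\le\bar\alpha_{ij}$ and $\sum_j\beta_{ij}^2\le\lambda^2$, and all row and column sums of $\bar\alpha$ equal 2. For a function $r(x,x')$, define the random matrix
$$M[r]_{ij}=\beta_{ij}\,r(x^j,x^i).$$

The next proof uses the column sampling idea of Alon et al. [1].

**Lemma 4.2** *Let $|r|\le1$ and $M=M[r]$.*

*(a) Changing one particle changes $\operatorname{cut}(M)$ by at most $8/N$. Moreover, $P(\operatorname{cut}(M)>8\sqrt\lambda)\le e^{-\lambda N/32}$.*

*(b) If $\operatorname{cut}(M)\le10\sqrt\lambda$, then $|M|_2$, $|M|_4$ and $|M^T|_4$ are at most $\eta$.*

**Proof.** (a) Changing $x^i$ affects only row $i$ and column $i$, and the absolute changes of the entries sum to at most 8. This proves the first claim.

Let $I\subset\{1,\dots,N\}$ contain each index independently with probability $\lambda$, and put $v_I=v1_I$. For fixed particles and $v\in\{\pm1\}^N$, the variable $(Mv_I)^i/\lambda$ has mean $(Mv)^i$ and variance at most $\lambda$. Thus
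$$\operatorname{cut}(M)\le\sqrt\lambda+\lambda^{-1}E_I\max_v|Mv_I|_1.$$

Condition on $I$ and on $(x^j)_{j\in I}$. Put $a^i=\sum_{j\in I}|\beta_{ij}|$ and $b=\sqrt{\#I/N}\,|a|_2$. The rows $i\in I$ contribute at most $b$ to $|Mv_I|_1$.

For $i\notin I$, the variables $|(Mv_I)^i|$ are independent and lie in $[0,a^i]$. For each $v$, their mean contribution is at most
$$\int\big|\beta\big(v_I\,r(\cdot,x')\big)\big|_1\,\mu(x')dx'\le\lambda\sqrt{\#I/N}.$$
There are $2^{\#I}$ choices of $v_I$. By Hoeffding's lemma and the sub-Gaussian maximal inequality [3, Ch. 2], the expected largest excess over the mean is at most $b$.

Finally, $E_I(a^i)^2\le4\lambda^2+\lambda^3$, so $E_Ib\le\sqrt5\lambda^{3/2}$ by Cauchy–Schwarz. Hence $E\operatorname{cut}(M)\le(2+2\sqrt5)\sqrt\lambda\le7\sqrt\lambda$. The bounded differences inequality [3, Ch. 6] completes the proof of (a).

(b) Let $|u|_2,|v|_2\le1$ and $R=\lambda^{-1/6}$. Write $u=u'+u''$ with $u''=u1_{\{|u|>R\}}$, and split $v$ likewise. Since $|u''|_1\le1/R$ and $\bar\alpha=\beta+2J$,
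$$|\langle u'',Mv\rangle|\le\langle|u''|,\bar\alpha|v|\rangle\le\lambda+2/R.$$
The same bound holds for $\langle u',Mv''\rangle$, and $|\langle u',Mv'\rangle|\le R^2\operatorname{cut}(M)$. Thus $|M|_2\le16\lambda^{1/6}$.

Also, $|M|_2$, $|M|_\infty$ and $|M^T|_\infty$ are at most 2. By the Riesz–Thorin theorem, the three norms in (b) are at most $(32\lambda^{1/6})^{1/2}\le\eta$. □

Lemma 4.2 bounds a product of $k$ such matrices by $\eta^k$, which does not tend to zero with $N$. The next lemma gains the factor $N^{-1/2}$ and keeps the geometric decay in the leading term. It takes the place of the Rosenthal type inequality in [10].

**Lemma 4.3** *Let $|r_1|,\dots,|r_k|\le1$ and $\xi=\langle1,M[r_k]\cdots M[r_1]1\rangle$. Changing one particle changes $\xi$ by at most $4k2^k/N$. For large $N$, $1\le k\le\log N$ and $2\le p\le8\sqrt N$,*

$$\|\xi\|_{L^p}\le\chi_k:=C\sqrt p\,(k+1)^2\big(\eta^{k-2}N^{-1/2}+2^kN^{-3/4}\big).\tag{12}$$

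**Proof.** Write $M_l=M[r_l]$. Let $M'_l$ and $\xi'$ be the values after $x^i$ is changed, and put $G_l=M'_l-M_l$. The matrix $G_l$ vanishes outside row $i$ and column $i$, and its entries are bounded in modulus by those of $2\bar\alpha$. Their absolute values therefore sum to at most 8. Replacing the factors one at a time gives $|\xi'-\xi|\le8k2^{k-1}/N$.

*The mean.* We have
$$\xi=\frac1N\sum_{i_0,\dots,i_k}\ \prod_{l=1}^k\beta_{i_li_{l-1}}\prod_{l=1}^kr_l(x^{i_{l-1}},x^{i_l}).$$
The last product has the same expectation, of modulus at most one, for all sequences of distinct indices. Subtracting this constant from it leaves $\xi$ unchanged, because $\beta1=0$. After the subtraction, only sequences with $i_a=i_b$ for some $a<b$ contribute to the mean. Therefore
$$|E\xi|\le\frac2N\sum_{0\le a<b\le k}2^{k-(b-a)}\operatorname{tr}(\bar\alpha^{b-a}).$$
Since $\bar\alpha^l=\alpha^l+(2^l-1)J$, condition (7) gives $\operatorname{tr}(\bar\alpha^l)\le2^lN^{1/4}$. Thus $|E\xi|\le2k^22^kN^{-3/4}$.

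*The fluctuation.* We use the following consequence of [2, Theorem 2]. Let $\xi$ be a function of independent variables, and let $\xi^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Then, for $p\ge2$,

$$\|\xi-E\xi\|_{L^p}\le4\sqrt p\,\|\sqrt\Sigma\|_{L^p},\qquad\Sigma=\sum_iE\big[(\xi^{(i)}-\xi)^2\,\big|\,x^1,\dots,x^N\big].\tag{13}$$

Let $\Omega_0$ be the event that $\operatorname{cut}(M_l)\le8\sqrt\lambda$ for every $l$. On $\Omega_0$, for large $N$, Lemma 4.2(b) applies to all $M_l$ and $M_l'$, whatever the new value of $x^i$.

Put $a_l=M_{l-1}\cdots M_11$ and $b_l=(M_k\cdots M_{l+1})^T1$. These vectors do not depend on which particle is changed. Telescoping twice gives
$$N(\xi'-\xi)=\sum_lb_l^TG_la_l+\sum_{l<n}(G_n^Tb_n)^TM'_{n-1}\cdots M'_{l+1}G_la_l.$$

Let $\bar a_l=|a_l|+\bar\alpha|a_l|$ and $\bar b_l=|b_l|+\bar\alpha^T|b_l|$. The support of $G_l$ shows that $|b_l^TG_la_l|\le2\bar a_l^i\bar b_l^i$. It also shows that the absolute entries of $G_la_l$ and $G_n^Tb_n$ sum to at most $4\bar a^i_l$ and $4\bar b^i_n$, respectively. These sums bound the unnormalized Euclidean norms. Hence
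$$N|\xi'-\xi|\le2\sum_l\bar a_l^i\bar b_l^i+16\sum_{l<n}\eta^{n-l-1}\bar a^i_l\bar b^i_n.$$

By Lemma 4.2(b), $|\bar a_l|_4\le3\eta^{l-1}$ and $|\bar b_n|_4\le3\eta^{k-n}$. Hölder's inequality in the index $i$ now gives
$$\sqrt\Sigma\le144k^2\eta^{k-2}N^{-1/2}\quad\text{on }\Omega_0.$$
Everywhere, $\sqrt\Sigma\le4k2^kN^{-1/2}$. For large $N$ we also have $P(\Omega_0^c)^{1/p}\le(ke^{-\lambda N/32})^{1/p}\le N^{-1/4}$. Inserting these bounds in (13) proves (12). □

We now collect all sampling errors in one random variable that depends on neither time nor record. Fix $\phi$ with $|\phi|\le V$. Let $\mathcal R$ consist of the kernels $q_y$ and the following four functions of $(x,x')$:
$$1,\qquad\gamma p_0(x'),\qquad1/V(x),\qquad\phi(x)/V(x).$$
All are bounded by one, and $\mathcal R$ has $\epsilon$-nets of size at most $\epsilon^{-(m+2)}$ for $\epsilon\le1/2$. With suprema over $r_0,r_1,\ldots\in\mathcal R$, define
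$$\zeta_0(x,x')=\sup\big|\langle r_1(\cdot,x'),r_0(x,\cdot)\rangle-(\mu,r_1(\cdot,x')r_0(x,\cdot))\big|,$$
$$\zeta_k(x,x')=\sup\big|\langle r_{k+1}(\cdot,x'),M[r_k]\cdots M[r_1]\,r_0(x,\cdot)\rangle\big|,\qquad k\ge1,$$
and

$$Z_k^2=\frac1N\sum_j\int\zeta_k(x^j,x')^2\mu(x')dx',\qquad Z=\frac4{\gamma^2}\sum_{k\ge0}\Big(\frac2\gamma\Big)^kZ_k.\tag{14}$$

**Lemma 4.4** *Let H0–H2 hold, let $N$ be large and let $1\le z\le\sqrt N-m$. With probability at least $1-e^{-z}$,*
$$\sup_{r\in\mathcal R}|M[r]|_2\le\eta\qquad\text{and}\qquad Z\le C\sqrt{(m+z)/N}.$$

**Proof.** Apply Lemma 4.2(a) to a $\sqrt\lambda$-net of $\mathcal R$, and use $\operatorname{cut}(M[r-r'])\le2\sup|r-r'|$. By Lemma 4.2(b), the first inequality fails with probability at most
$$\lambda^{-(m+2)/2}e^{-\lambda N/32}\le e^{-z}/2.$$
When it holds, $Z_k\le\eta^k$ for $k\ge1$. Put $k_N=\lfloor\log N/(8\log\Gamma)\rfloor$. Since $2\eta/\gamma\le\Gamma^{-4}$,
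$$\sum_{k>k_N}(2/\gamma)^kZ_k\le2\Gamma^{-4(k_N+1)}\le2N^{-1/2}.$$

Now let $k\le k_N$ and $p=8(m+z)$, so that $4(m+2)\le p\le8\sqrt N$. Fix $x,x'$. The expression inside the absolute value in $\zeta_k$ is linear in each of its $k+2$ kernels. For fixed kernels bounded by one, its $L^p$ norm is at most $\chi_k$. For $k\ge1$ this is Lemma 4.3, after the two end functions are absorbed into $r_1$ and $r_k$. For $k=0$ it follows directly from (13).

Approximate $r\in\mathcal R$ by nets of radii $2^{-n}$. This writes $r=\sum_{n\ge1}d_n$, where $\sup|d_n|\le3\cdot2^{-n}$ and $d_n$ belongs to a fixed set of at most $4^{n(m+2)}$ functions. Expand every kernel in this way. A maximum of $\ell$ variables has $L^p$ norm at most $\ell^{1/p}$ times their largest $L^p$ norm, so
$$\|\zeta_k(x,x')\|_{L^p}\le\Big(\sum_{n\ge1}3\cdot2^{-n}4^{n(m+2)/p}\Big)^{k+2}\chi_k\le8^{k+2}\chi_k.$$

In (14) the argument $x$ is itself the particle $x^j$. Keep this argument, but replace the $j$th particle by an independent copy everywhere else. This changes $\zeta_k$ by at most $4(k+1)2^k/N$ and makes the argument independent of the sample. By Minkowski's inequality,
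$$\|Z_k\|_{L^p}\le8^{k+2}\chi_k+4(k+1)2^k/N.$$
Since $16\eta/\gamma\le1/2$ and $\Gamma^{k_N}\le N^{1/8}$, it follows that
$$\Big\|\sum_{k\le k_N}(2/\gamma)^kZ_k\Big\|_{L^p}\le C\sqrt p\sum_{k\le k_N}(k+1)^2\Big(\frac{(16\eta/\gamma)^k}{N^{1/2}}+\frac{\Gamma^k}{N^{3/4}}\Big)\le C\sqrt{\frac pN}.$$
By Markov's inequality, the sum exceeds $e$ times this bound with probability at most $e^{-p}\le e^{-z}/2$. □

### 4.2 Convergence for Unbounded Functions

Define the worst-case error
$$\Delta_N(\phi)=\sup_{t\ge0}\ \sup_{y_{1:t}\in\mathcal Y^t}\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|.$$

**Theorem 4.1** *Let H0–H2 hold, with $\gamma,B$ from Lemma 4.1 and $\lambda$ from (11). There are $C$ and $N_0$, depending only on $\gamma$ and $B$, with the following property. Suppose that $N\ge N_0$, $\alpha$ is $\lambda$-admissible, $|\phi|\le V$ and $1\le z\le\sqrt N-m$. Then, with probability at least $1-e^{-z}$,*

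$$\Delta_N(\phi)\le C\sqrt{\frac{m+z}N}\tag{15}$$

*and*

$$\sup_{t\ge1}\ \sup_{y_{1:t}\in\mathcal Y^t}\int V\,\big|\hat\pi^N_{t|t}-\pi_{t|t}\big|\,dx\le C\sqrt{\frac{m+z}N}.\tag{16}$$

**Proof.** Work on the event of Lemma 4.4 and fix any record. The rest of the proof is deterministic. Put $\epsilon=16BZ/\gamma^2$. Since $Z\le CN^{-1/4}$, we can choose $N_0$ so that $\epsilon\le\gamma^2/(22B)$.

**1: Expansion of the weights**

Define
$$\tilde w_0^i=p_0(x^i),\qquad\hat c_t=\langle1,\tilde w_t\rangle,\qquad w_t=\frac{\tilde w_t}{\hat c_t},\qquad\tilde w^i_t=\sum_j\alpha^i_jq_t(x^j,x^i)w^j_{t-1}.$$
By (3), $w_t^i$ is proportional to $V(x^i)W_t^i$. Hence

$$(\pi^N_{t|t},\phi)=\frac{\langle w_t,\phi/V\rangle}{\langle w_t,1/V\rangle}.\tag{17}$$

Introduce the functions $F_0=p_0$ and $F_t(x')=\langle w_{t-1},q_t(\cdot,x')\rangle$. They lie between 0 and $1/\gamma$. Splitting $\alpha=J+\beta$ gives $\tilde w_t=F_t+M[q_t]\tilde w_{t-1}/\hat c_{t-1}$. Iterating,

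$$\tilde w_t=F_t+\sum_{k=1}^t\frac{M[q_t]\cdots M[q_{t-k+1}]F_{t-k}}{\hat c_{t-1}\cdots\hat c_{t-k}}.\tag{18}$$

**2: Local error**

Suppose that $\hat c_s\ge\gamma/2$ for all $s<t$. Since $\eta\le\gamma/4$, we have $|\tilde w_s|_2\le1/\gamma+|\tilde w_{s-1}|_2/2$. Thus $|\tilde w_s|_2\le2/\gamma$ and $|w_s|_2\le4/\gamma^2$ for $s<t$.

Each $F_s$ with $s\le t$ therefore has the form
$$F_s=N^{-1}\sum_jv^jr_0(x^j,\cdot),\qquad r_0\in\mathcal R,\quad|v|_2\le4/\gamma^2.$$
For $s=0$, take $r_0=\gamma p_0$ and $v^j=1/\gamma$. Insert this representation in (18) and apply Cauchy–Schwarz in $(j,x')$. For every $r\in\mathcal R$ we get

$$\int\big|\langle\tilde w_t,r(\cdot,x')\rangle-(\mu,F_t\,r(\cdot,x'))\big|\,\mu(x')dx'\le Z.\tag{19}$$

Suppose also that $(\mu,F_t)\ge3\gamma/4$, and put $g_t=F_t/(\mu,F_t)$. Taking $r=1$ in (19) gives $|\hat c_t-(\mu,F_t)|\le Z\le\gamma/4$, so $\hat c_t\ge\gamma/2$. Normalizing (19) then yields

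$$\int\big|\langle w_t,r(\cdot,x')\rangle-(\mu,g_t\,r(\cdot,x'))\big|\,\mu(x')dx'\le\frac{2Z}{\hat c_t}\le\frac{4Z}\gamma\le\epsilon.\tag{20}$$

**3: Induction over time**

Let $\delta_t=g_t-p_t$. We show that the two suppositions of Step 2 and the bound $\|\delta_t\|_1\le\epsilon$ hold for every $t$. They hold at $t=0$, where $\delta_0=0$. Assume that they hold up to time $t$. Step 2 gives $\hat c_t\ge\gamma/2$.

By (20) with $r=q_{t+1}$, we have $F_{t+1}=Q_{t+1}g_t+d$ with $\|d\|_1\le4Z/\gamma$. Thus
$$F_{t+1}=c_{t+1}(p_{t+1}+u),\qquad u=\frac{Q_{t+1}\delta_t+d}{c_{t+1}},\qquad\|u\|_1\le\frac{2\epsilon}\gamma\le\frac14.$$
In particular, $(\mu,F_{t+1})\ge3\gamma/4$. Moreover,
$$\delta_{t+1}=\frac{\Pi_{t+1}u}{1+(\mu,u)}=L_{t+1}\delta_t+d'_{t+1},$$
where, since $\|\Pi_{t+1}\|\le2$,
$$\|d'_{t+1}\|_1\le\frac{2\|d\|_1}\gamma+\frac83\|u\|_1^2\le\frac{8Z+11\epsilon^2}{\gamma^2}\le\frac\epsilon B.$$
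The same recursion and bound hold at all earlier times. Hence $\delta_{t+1}=\sum_{s=1}^{t+1}L_{t+1}\cdots L_{s+1}d'_s$, and (9) gives $\|\delta_{t+1}\|_1\le\epsilon$.

**4: The estimates**

For $\psi=1/V$ and $\psi=\phi/V$, (20) and Step 3 give $|\langle w_t,\psi\rangle-(\mu,p_t\psi)|\le2\epsilon$. By (8), $\langle w_t,1/V\rangle\ge\gamma/2$ and $|(\pi_{t|t},\phi)|\le1/\gamma$. Comparing (17) with (4),
$$\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|\le\frac2\gamma\Big(2\epsilon+\frac{2\epsilon}\gamma\Big)\le\frac{128B}{\gamma^4}Z.$$
The right side depends on neither $t$ nor the record, which proves (15).

For $t\ge1$, the function $g_t$ is proportional to $V\hat\pi^N_{t|t}/\mu$. Since $\|g_t-p_t\|_1\le\epsilon$, the same comparison applies to $\hat\pi^N_{t|t}$ for all functions bounded by $V$ at once. This proves (16). □

**Theorem 4.2** *Let H0–H2 hold, let $\alpha$ be $\lambda$-admissible for each large $N$, with $\lambda$ from (11), and let $|\phi|/V$ be bounded. Then $\Delta_N(\phi)\to0$ almost surely. If $p\ge2$ and $(\mu,|\phi|^{p'})<\infty$ for some $p'>p$, there is a constant $C_p$, independent of $N$, such that for all large $N$*
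$$E\,\Delta_N(\phi)^p\le C_pN^{-p/2}.$$

**Proof.** By scaling, assume $|\phi|\le V$. The first claim follows from (15) with $z=2\log N$ and the Borel–Cantelli lemma.

Integrating (15) over $1\le z\le\sqrt N-m$ gives
$$E\min\{\Delta_N(\phi),CN^{-1/4}\}^p=O(N^{-p/2}).$$
The event $\Delta_N(\phi)>CN^{-1/4}$ has probability at most $e^{m-\sqrt N}$. We always have $\Delta_N(\phi)\le1/\gamma+\max_i|\phi(x^i)|$, and the right side has $p'$th moment $O(N)$. By Hölder's inequality, this event contributes $o(N^{-p/2})$. □

**Remark 4.1** The order $N^{-1/2}$ is exact unless $\phi$ is constant $\pi_0$-almost everywhere. At $t=0$ the algorithm is self-normalized importance sampling, whose central limit theorem then has positive variance.

**Remark 4.2** The state dimension enters Theorem 4.1 only through $\gamma$, $B$ and $m$. If $V=1$, $q_y\ge\kappa$ everywhere and $p_0\le1/\kappa$, the proof of Lemma 4.1 allows $\gamma=\kappa$ and a value of $B$ that depends only on $\kappa$. In general $\gamma$ may be exponentially small in $n_x$. The degree $D$ required by (11) is polynomial in $1/\gamma$, with a large exponent that we have not optimized.

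**Remark 4.3** The proofs use only the kernels $q_y$. Control inputs and parameters of $K$ and $\rho$ may therefore be included in $y$, provided H0–H2 hold for the enlarged family. Since (15) covers all records at once, it remains valid when inputs or parameters are chosen by feedback from the filter itself.

### 4.3 Convergence for Detectable Models

**Theorem 4.3** *Consider a detectable model as in Example 2.1, with $(\pi_0,e^{\theta_0U})<\infty$ for some $\theta_0>0$. Let $\mathcal Y\subset\mathbb R^{n_y}$ be bounded. There are a density $\mu$, an integer $D$ and, for all large $N$, matrices $\alpha$ with at most $D$ nonzero entries per row, such that*
$$E\,\Delta_N(\phi)^p=O(N^{-p/2})\qquad\text{and}\qquad\Delta_N(\phi)\to0\ \text{ almost surely}$$
*for every $p\ge2$ and every $\phi$ of polynomial growth.*

**Proof.** Enlarge $\mathcal Y$ to a ball, and put $s(x,x')=|x'-f(x)|^2+|h(x')|^2$. Since the noises are Gaussian, there are $c,C>0$ such that, for $y\in\mathcal Y$,
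$$K(x'|x)\big(\rho(y|x')+|\nabla_y\rho(y|x')|\big)\le Ce^{-cs(x,x')}.$$
Let $\theta=\min\{\theta_0/2,\,ca/b\}$ and $V=e^{\theta U}$. By (6),
$$-\theta U(x)\le-\theta U(x')/a+c\,(1+s(x,x')).$$
With $\theta'=\theta(1/a-1)>0$, this gives
$$K(x'|x)\big(\rho(y|x')+|\nabla_y\rho(y|x')|\big)\frac{V(x')}{V(x)}\le Ce^{c}e^{-\theta'U(x')}.$$

Let $\mu$ be the average of the two probability densities proportional to $e^{-\theta'U}$ and $V\pi_0$. For a large constant $\Lambda_y=\Lambda$, condition H0 holds and $y\mapsto q_y$ is Lipschitz, which gives H2. Condition H1 holds with $S_n=\{x:|x|\le n,\ \mu(x)\le n\}$, because $f$, $h$ and $U$ are locally bounded.

A function of polynomial growth is bounded by a multiple of $V$ and has all moments under $\mu$. Proposition 3.1 and Theorem 4.2 now apply. □

**Remark 4.4** Gaussian data eventually leave any bounded set, and the restriction on $\mathcal Y$ cannot simply be dropped. With fixed particles the estimate of the mean is bounded, whereas a Kalman estimate with nonzero gain is unbounded in $y$.

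For some sensors no restriction is needed. In case (ii) of Example 2.1, let $h$ be scalar with $|h|\le h_0$, and replace the Gaussian sensor by $\rho(y|x)=e^{-|y-h(x)|}/2$. The proof above applies to $[-h_0,h_0]$. Outside this interval, the likelihood is proportional to the one at an endpoint, and $\Lambda_y$ absorbs the factor. The conclusion then holds with $\mathcal Y=\mathbb R$.

## 5 Conclusions

Under H0–H2, one sample and one sparse matrix give a deterministic, time-invariant filter that attains the Monte Carlo rate at all times and for all records in $\mathcal Y$ simultaneously. Its cost per step is linear in $N$. In particular, the conditional mean of a detectable model with nondegenerate Gaussian noises and a light-tailed prior can be approximated in this way on bounded records, in any state dimension. The method needs the transition density, and determining the smallest sufficient degree $D$ remains open.
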